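\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Sharp Rates for Multi-Started Local Optimizers\\of Acquisition Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Rates for Multi-Started Local Optimizers}
\institute{}
\maketitle

\begin{abstract}
Bayesian optimization chooses each query by maximizing an acquisition function, usually with a local optimizer started from $N$ random points.
All $N$ runs miss the global optimizer with probability $(1-\beta_g)^N$, where $\beta_g$ is the volume of its basin, and existing analysis treats $\beta_g$ as an unknown.
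In this paper we determine how small this basin can be, and how often, for gradient ascent in continuous time.
For PI, EI, and GP-UCB on a dense design with Gaussian responses, and for Thompson sampling, an interior global optimizer is missed with probability $O(N^{-7})$ in every dimension $d\ge2$.
The loss in acquisition value is $O(N^{-9})$ on average and $O(N^{-4/d})$ in the worst case, the latter being the square of the rate of random search.
We prove that the exponents $7$, $9$, and $4/d$ are sharp.
On the boundary of a box, projected ascent can miss with probability $\Omega(N^{-6/(d+1)})$, and we show that a change of variables restores a dimension-free exponent.
\end{abstract}

\section{Introduction}

Bayesian optimization seeks a minimizer of a costly black-box function $f$ on a box, here $\calX=[0,1]^d$ with $d\ge2$.
Each round fits a Gaussian process to the data and queries a maximizer of an acquisition function, such as probability of improvement (PI)~\cite{Kushner}, expected improvement (EI)~\cite{Mockus}, the upper confidence bound (GP-UCB)~\cite{Srinivas}, or the random function used in Thompson sampling (TS)~\cite{RVR}.
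The theory asks for a global maximizer. Software typically returns the best of $N$ local searches from random starting points.

Kim and Choi~\cite{KC} asked what this substitution costs and how large $N$ should be.
They bound the difference between the instantaneous regrets of the global and multi-started optimizers in terms of $(1-\beta_g)^N$, where $\beta_g$ is the probability that one local search reaches the global optimizer.
They give no lower bound on $\beta_g$ beyond positivity, and it is not known to the user.
Moreover, $\beta_g$ depends on the data and is therefore random.
The failure probability is $\bbE(1-\beta_g)^N$, which is governed by the rare data sets with a very small basin.

In this paper we find the lower tail of $\beta_g$. Its exponent turns out not to depend on the dimension.
Our contributions are as follows, where the first three concern global optimizers away from the boundary.
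\begin{itemize}
\item We prove that $\beta_g$ is at least a constant times the square root of the normalized Hessian determinant at the global optimizer, and that $N$ starts lose $O(N^{-4/d})$ in acquisition value in the worst case (Theorem~\ref{thm:worst}).
\item We prove that, on average over the data, $N$ starts miss with probability $O(N^{-7})$ and lose $O(N^{-9})$ (Theorem~\ref{thm:avg}).
\item We prove that none of these three exponents can be improved (Theorem~\ref{thm:sharp}).
\item We show that projection onto the box destroys the dimension-free exponent, and that a sine parametrization recovers one (Theorem~\ref{thm:box}).
\end{itemize}

\section{Background}

This section defines the acquisition functions, the optimizers, and the performance measures, and then reviews earlier work.

\subsection{Bayesian Optimization}

At round $t$ we have a design $x_1,\dots,x_{t-1}\in\calX$ and responses $\by\in\bbR^{t-1}$.
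The kernel $k$ is squared exponential (SE) or Mat\'ern $5/2$, and the noise variance is $\sigma_\epsilon^2>0$.
With $\mathbf k(x)=(k(x,x_j))_j$ and $\tilde K=(k(x_i,x_j))_{ij}+\sigma_\epsilon^2I$, the posterior mean and variance are
\[
\mu(x)=\mathbf k(x)^\top\tilde K^{-1}\by,\qquad
\sigma^2(x)=k(x,x)-\mathbf k(x)^\top\tilde K^{-1}\mathbf k(x)>0 .
\]
Let $m=\tau-\mu$, where $\tau$ is a constant or $\min_iy_i$.
Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $\varphi(z)=z\Phi(z)+\phi(z)$. Then
\[
a_{\rm PI}=\Phi(m/\sigma),\qquad a_{\rm EI}=\sigma\varphi(m/\sigma),\qquad
a_{\rm UCB}=m+\alpha\sigma,\qquad a_{\rm TS}=-\tilde f ,
\]
where $\alpha\ge0$, $\tau=0$ for GP-UCB, and $\tilde f$ is a posterior sample.

Let $\|a\|$ be the largest of the suprema of the operator norms of $Da,\dots,D^4a$ and the Lipschitz constant of $D^4a$ on $\calX$.
It is finite for PI, EI, and GP-UCB with either kernel and any data, because the first nonsmooth term of the Mat\'ern $5/2$ kernel is $|x-x'|^5$.

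\begin{definition}[Local optimizer]
From a starting point $x(0)$, follow the differential equation whose velocity is the projection of $\nabla a(x)$ on the tangent cone of $\calX$ at $x$.
It has a unique solution, along which $a$ is nondecreasing~\cite{NZ}.
A local optimizer is a limit point of this trajectory, and $a_\infty(x(0))$ denotes its acquisition value.
\end{definition}

\begin{definition}[Multi-started local optimizer]
Draw $u_1,\dots,u_N$ uniformly from $\calX$, independently of each other and of $a$, and keep the best of the $N$ local optimizers. Its loss is
\[
\Delta_N=\max_{\calX}a-\max_{i\le N}a_\infty(u_i).
\]
The event $\Delta_N>0$ is called a miss.
\end{definition}

\begin{definition}[Basin volume]
Let $\beta(\epsilon)$ be the volume of $\{x\in\calX:a_\infty(x)\ge\max a-\epsilon\}$, and let $\beta_g=\beta(0)$. Thus
\begin{equation}\label{eq:basic}
\bbP(\Delta_N>\epsilon\mid a)=(1-\beta(\epsilon))^N .
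\end{equation}
\end{definition}

Unless there is a miss, the selected query is a global optimizer, so the regret difference of~\cite{KC} is zero (ties are broken in favor of the selected query).
Our average-case results use the following models.

\begin{definition}[Standard and flexible models]\label{def:model}
A standard model is one of the following.
\begin{enumerate}
\item[(i)] The acquisition function is PI, EI, or GP-UCB. The design is fixed, every point of $\calX$ is within $h_0$ of it, and $\by$ is Gaussian with nonsingular covariance.
Here $h_0>0$ is a sufficiently small constant depending only on $d$, on $k$, and, if $\tau=\min_iy_i$, on $\sigma_\epsilon$.
\item[(ii)] The acquisition function is TS with the SE kernel, $f$ is drawn from the prior, and the noise is independent $\mathcal N(0,\sigma_\epsilon^2)$. The earlier queries may be chosen by any adaptive rule.
\end{enumerate}
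A standard model is flexible if $k$ is the SE kernel and, in the case of PI or EI, $\tau$ is constant and $\sigma_\epsilon$ is sufficiently large given the design.
\end{definition}

Case (i) includes noisy observations of an arbitrary fixed $f$ on a non-adaptive design.
It also includes, conditionally on the history, any round of an adaptive run with a dense initial design, provided the responses receive an arbitrarily small independent Gaussian perturbation as in smoothed analysis~\cite{ST}.

\subsection{Maximization of Acquisition Functions}

Wilson et al.~\cite{Wilson} develop gradient-based maximization of Monte Carlo acquisition functions.
Ament et al.~\cite{Ament} improve the numerical behavior of EI by taking its logarithm, and Adebiyi et al.~\cite{Adebiyi} design starting points for posterior samples.
Kim, Liu, and Chen~\cite{KLC} bound the regret caused by inexact maximization and apply the bound to random search without a local phase.
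Wu et al.~\cite{Wu} analyze local descent on $f$ itself.
These works do not estimate $\beta_g$.

In global optimization, the best of $N$ uniform points has loss of order $N^{-2/d}$ at a nondegenerate interior optimum~\cite{ZZ,KM}.
The classical theory of multistart treats basin volumes as unknown parameters or places a prior directly on them~\cite{RKT,BRK}.
We derive their size from the smoothness and the distribution of the function, and we are not aware of earlier sharp rates of this kind.

Several of our tools are classical.
Lemma~\ref{lem:cubic} is an inequality of the type behind the Fefferman--Phong decomposition~\cite{FP}.
Lemma~\ref{lem:transport} adapts the Lyapunov--Perron method.
The curve in Lemma~\ref{lem:valley} is a quantitative version of the Morse ravine of Davis et al.~\cite{DDJ}.
Lemma~\ref{lem:kr} is a form of the Kac--Rice bound and of Bulinskaya's lemma~\cite{AW}.
Liouville's formula, which we use in Lemma~\ref{lem:trap}, was applied to random basins by Nazarov et al.~\cite{NSV}.

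\section{Performance Analysis}

Fix $b\in(0,1/2)$, and let $\calI$ be the event that $a$ has a global optimizer at distance at least $b$ from $\partial\calX$.
The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $N$.

\subsection{Main Theorems}

We state the results and explain them before turning to the proofs. The first holds for every data set.

\begin{theorem}\label{thm:worst}
Let $\|a\|\le L$, let $x_g$ be a global optimizer at distance at least $b$ from $\partial\calX$, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $-\nabla^2a(x_g)$. For $0\le\epsilon\le L$,
\begin{equation}\label{eq:basin}
\beta(\epsilon)\ge c\prod_{i=1}^d\max\big\{(\lambda_i/L)^{1/2},(\epsilon/L)^{1/4}\big\}.
\end{equation}
Consequently $\bbE[\Delta_N\mid a]\le CLN^{-4/d}$. The constants depend only on $d$ and $b$.
\end{theorem}

\begin{theorem}\label{thm:avg}
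In every standard model and every dimension $d\ge2$,
\[
\bbP(\Delta_N>0,\ \calI)\le CN^{-7},\qquad \bbE[\Delta_N\one_\calI]\le CN^{-9},
\]
where $C$ depends on the model and on $b$.
\end{theorem}

\begin{theorem}\label{thm:sharp}
In every flexible model and every dimension $d\ge2$,
\[
\bbP(\Delta_N>0,\ \calI)=N^{-7+o(1)},\qquad \bbE[\Delta_N\one_\calI]=N^{-9+o(1)} .
\]
Moreover, the model has a family of realizations that satisfy $\calI$, have uniformly bounded $\|a\|$, and give $\sup_a\bbE[\Delta_N\mid a]=N^{-4/d+o(1)}$.
\end{theorem}

The last theorem drops the event $\calI$.
The \emph{sine-parametrized} optimizer runs unconstrained gradient ascent on $\vartheta\mapsto a(\sin^2\pi\vartheta_1,\dots,\sin^2\pi\vartheta_d)$, with starts uniform in $[0,1]^d$.
The substitution is classical~\cite{Box}. We write $\Delta_N^{\sin}$ for the resulting loss.

\begin{theorem}\label{thm:box}
(a) In every flexible model, $\bbP(\Delta_N>0)\ge cN^{-6/(d+1)}$.

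\noindent(b) In every standard model, $\bbP(\Delta^{\sin}_N>0)\le C_pN^{-p}$ for each $0<p<2$. Also, $\bbE[\Delta_N^{\sin}\mid a]\le C\|a\|N^{-4/d}$ for every $a$.
\end{theorem}

Theorem~\ref{thm:worst} says that $N$ local searches are worth $N^2$ random points in the worst case.
Theorem~\ref{thm:sharp} says that they are worth essentially no more, even for analytic acquisition functions.

The exponent $7$ has the following explanation.
The most likely way to hide a peak is for $a$ to resemble a quartic polynomial, on a small scale $\delta$, in exactly two directions.
This is a neighborhood of the singularity $X_9$~\cite{AGV}.
It requires two first derivatives of size $\delta^3$, three second derivatives of size $\delta^2$, and four third derivatives of size $\delta$, at one of $\delta^{-2}$ locations.
The probability is therefore $\delta^{6+6+4-2}=\delta^{14}$.
The basin can then have volume about $\delta^2$, and a miss loses about $\delta^4$.
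Setting $N=\delta^{-2}$ gives $N^{-7}$ and $N^{-9}$.

A posterior sample has the same unconditional law as $f$~\cite{RVR}.
For TS the bounds therefore do not depend on the round, and summing them gives a threshold.

\begin{corollary}
Run TS as in Definition~\ref{def:model}(ii), with $\lceil t^p\rceil$ starts at round $t$.
The expected number of rounds in which $\calI$ holds and a miss occurs is finite if $p>1/7$ and infinite if $0<p<1/7$.
\end{corollary}

\subsection{Lemmas}

We first bound the basin of a given function (Lemmas~\ref{lem:cubic}--\ref{lem:valley}), and then the probability that this bound is small (Lemmas~\ref{lem:regular}--\ref{lem:cell}).

In the setting of Theorem~\ref{thm:worst}, put $F(x)=(a(x_g)-a(x_g+Ox))/L$. The orthogonal matrix $O$ is chosen so that
\[
\nabla^2F(0)=\diag(\delta_1^2,\dots,\delta_d^2),\qquad 0\le\delta_1\le\dots\le\delta_d\le1,\qquad F_{111}(0)\ge0 .
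\]
Subscripts on $F$ denote partial derivatives.
On the ball $|x|\le b$ we have $F\ge0$ and $\|F\|\le1$.
Inside it, after rescaling time, the optimizer follows $\dot x=-\nabla F(x)$.
In Lemmas~\ref{lem:cubic}--\ref{lem:valley}, constants depend only on $d$ and $b$.

\begin{lemma}\label{lem:cubic}
For $i\le j\le l$ we have $|F_{ijl}(0)|\le C\delta_l$. Hence, with $|x|_\delta=\sum_i\delta_i|x_i|$,
\begin{align}
|F_{ij}(x)-\delta_i^2\one_{i=j}|&\le C\big(|x|_\delta+(\delta_i+\delta_j)|x|+|x|^2\big),\label{eq:hess}\\
F(x)&\le C\big(|x|_\delta+|x|^2\big)^2.\label{eq:val}
\end{align}
\end{lemma}

\begin{proof}
Let $e$ be a unit vector in the span of the first $l$ axes.
For $0<s\le b$, the inequalities $F(\pm se)\ge0$ and Taylor's formula give $|D^3F(0)[e,e,e]|\le3\delta_l^2/s+s/4$.
Take $s=b\delta_l$, or let $s\to0$ if $\delta_l=0$, and polarize.
Taylor's formula then gives \eqref{eq:hess} and \eqref{eq:val}.\qed
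\end{proof}

The basin need not contain a box with sides proportional to the $\delta_i$, because fast coordinates displace slow ones as they relax.
We therefore prescribe each coordinate at its own relaxation time.

\begin{lemma}\label{lem:transport}
Let $r>0$, $\delta_1\le r\le1$, and $\rho_i=\max\{\delta_i,r\}$.
There is a set of starting points of volume at least $c\prod_i\rho_i$ whose trajectories stay in $|x|<b$ up to time $r^{-2}$ and satisfy, at that time,
\begin{equation}\label{eq:arrive}
cr\le x_1\le r/2,\qquad |x_i|\le r^2/\rho_i\quad(1\le i\le d),\qquad F(x)\le r^4 .
\end{equation}
If $r=\delta_1$, these trajectories stay in the ball forever and converge to $0$.
\end{lemma}

\begin{proof}
Put $T_i=\rho_i^{-2}$. We work on the time interval $[0,T_1]$ if $r>\delta_1$, and on $[0,\infty)$ if $r=\delta_1$.
In both cases a time $s>T_i$ occurs only if $\rho_i=\delta_i$. Define
\[
w(s)=\max_l\frac{\rho_l}{1+\rho_l^2s},\qquad \omega_i(s)=\frac{w(s)^2}{w(s)+\rho_i}.
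\]
The function $w$ is nonincreasing, $sw(s)$ is nondecreasing, and $\int_0^\infty w^2\le d$.
Also $w(s)\ge\rho_i/2$ for $s\le T_i$, and $w(s)\le1/(2\sqrt s)\le\rho_i/2$ for $s\ge T_i$. We claim that
\begin{equation}\label{eq:conv}
\rho_ie^{-\delta_i^2(s-T_i)}+\Big|\int_{T_i}^se^{-\delta_i^2(s-s')}w(s')^2\big(w(s')+\rho_i\big)\,ds'\Big|\le C\omega_i(s).
\end{equation}
For $s\le T_i$ the exponentials are at most $e$ and $w(s')+\rho_i\le3w(s)$. The left side is then at most $Cw(s)\le3C\omega_i(s)$.
For $s>T_i$ we have $w(s')\le(s/s')w(s)\le(1+\rho_i^2(s-s'))w(s)$, so the integral is at most $Cw(s)^2/\rho_i$.
The first term obeys the same bound, because $w(s)\ge\rho_i/(1+\rho_i^2s)$.
Since $\omega_i\ge2w^2/(3\rho_i)$ in this range, \eqref{eq:conv} follows.

Let $\kappa>0$ be a small constant and $Q_s=\{x:|x_i|\le\kappa\omega_i(s)\text{ for all }i\}$.
Since $\omega_i\le w$ and $\rho_i\omega_i\le w^2$, inequality \eqref{eq:hess} gives
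\begin{equation}\label{eq:hess2}
|F_{ij}(x)-\delta_i^2\one_{i=j}|\le C\kappa w(w+\delta_i+\delta_j)\qquad(x\in Q_s).
\end{equation}
Hence $R_i(x)=F_i(x)-\delta_i^2x_i$, which vanishes at $0$, satisfies
\[
|R_i(x)-R_i(x')|\le C\kappa w^2(w+\rho_i)\max_j|x_j-x_j'|/\omega_j\qquad(x,x'\in Q_s).
\]
For $\xi\in\bbR^d$ consider the equations
\[
x_i(s)=e^{-\delta_i^2(s-T_i)}\xi_i-\int_{T_i}^se^{-\delta_i^2(s-s')}R_i(x(s'))\,ds'.
\]
Give continuous paths the norm $\sup_{i,s}|x_i(s)|/\omega_i(s)$.
By \eqref{eq:conv}, for small $\kappa$ the right side is a $\frac12$-contraction on the ball of radius $\kappa$.
It maps this ball into itself if $|\xi_i|\le\kappa_1\rho_i$ for all $i$, where $\kappa_1\le1/2$ is a small multiple of $\kappa$.
For each such $\xi$ we obtain a trajectory with $x(s)\in Q_s$ and $x_i(T_i)=\xi_i$, depending continuously on $\xi$.

Restrict to $\xi_1\ge\kappa_1r/2$. Then \eqref{eq:arrive} follows from $w(T_1)\le r/2$ and \eqref{eq:val}, for small $\kappa$.
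If $r=\delta_1$, the trajectory converges because $w(s)\to0$.

It remains to bound the volume. By \eqref{eq:hess2}, for $x\in Q_s$ and any vector $v$,
\[
v^\top\nabla^2F(x)v\ge\sum_i\delta_i^2v_i^2-Cw|v||v|_\delta-Cw^2|v|^2\ge-Cw^2|v|^2 .
\]
Since $Q_s$ is convex and $\int w^2\le d$, Gronwall's inequality gives $|x(s)-x'(s)|\le C|x(0)-x'(0)|$ for any two of our trajectories.
Thus $x(0)\mapsto\xi$ is $C$-Lipschitz.
Its image is a box of volume $c\prod_i\rho_i$, so its domain has volume at least a constant times this.\qed
\end{proof}

Lemma~\ref{lem:transport} alone would not give the exponent $7$, since it underestimates the basin in the flattest direction.
For $\delta_1>0$ define, with all derivatives taken at $0$,
\[
A_2=\frac{\delta_1^2}{\delta_2^2},\qquad A_3=\frac{F_{111}}{\delta_2},\qquad
A_4=F_{1111}-3\sum_{i\ge2}\frac{F_{11i}^2}{\delta_i^2},
\]
and put $\varrho=\max\{A_2^{1/3},A_3^{1/2},|A_4|\}$. By Lemma~\ref{lem:cubic}, $0<\varrho\le C$.

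\begin{lemma}\label{lem:valley}
If $\delta_1>0$, then $\beta_g\ge c\varrho\,\delta_2^2\,\Gamma$, where $\Gamma=\prod_{i\ge3}\delta_i$.
\end{lemma}

\begin{proof}
Substitute $x_1=\delta_2u$ and $x_i=(\delta_2^2/\delta_i)v_i$ for $i\ge2$, and put $\tilde F=\delta_2^{-4}F$.
Lemma~\ref{lem:cubic} shows that $\|\tilde F\|\le C$ on the ball of radius $b$, and $\nabla^2\tilde F(0)=\diag(A_2,1,\dots,1)$.
After rescaling time, the flow is
\[
\dot u=-\partial_u\tilde F,\qquad \dot v_i=-(\delta_i/\delta_2)^2\,\partial_{v_i}\tilde F .
\]
In a neighborhood of $0$ of constant size, $\nabla_v^2\tilde F\succeq I/2$, and the implicit function theorem solves $\nabla_v\tilde F=0$ by $v=\gamma(u)$.
The curve has bounded $C^{3,1}$ norm, and $\gamma_i(u)=-F_{11i}u^2/(2\delta_i)+O(|u|^3)$.
Therefore $g(u)=\tilde F(u,\gamma(u))\ge0$ satisfies
\begin{equation}\label{eq:g}
g'(u)=A_2u+\tfrac12A_3u^2+\tfrac16A_4u^3+O(u^4).
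\end{equation}
If $A_4=-\varrho$, then $g(u)+g(-u)\ge0$, with $u$ a small multiple of $\varrho$, forces $A_2\ge c\varrho^3$.
So at least one of $A_2\ge c\varrho^3$, $A_3=\varrho^2$, and $A_4=\varrho$ holds.
Since $A_2,A_3\ge0$ and $A_4\ge-\varrho$, in each case \eqref{eq:g} gives $g'>0$ on $(0,\ell]$, where $\ell=c_0\varrho$ and $c_0$ is any sufficiently small constant.

If $\ell\delta_2\le\delta_1$, the result follows from Lemma~\ref{lem:transport} with $r=\delta_1$.
Assume the contrary, so that $A_2<\ell^2$ and $0\le g'(u)\le C\ell u$ on $[0,\ell]$.
Put $h=(\tilde F(u,v)-g(u))^{1/2}$. This function is Lipschitz, and it is comparable to both $|v-\gamma(u)|$ and $|\nabla_v\tilde F|$. Let
\[
\mathcal R=\{h\le u,\ u+h\le\ell\}.
\]
Since $\partial_u\nabla_v\tilde F(0)=0$, the difference $E=\partial_u\tilde F-g'(u)$ satisfies $|E|\le C\ell h$ on and near $\mathcal R$.
Along the flow,
\[
\frac{d}{ds}h^2\le-|\nabla_v\tilde F|^2-E(g'+E),
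\]
so $\dot h\le-ch+C\ell g'$ almost everywhere, and $|\dot u+g'|\le C\ell h$.
For small $c_0$ we conclude that
\[
\frac{d}{ds}(u+h)\le-c(g'+h)\ \text{ in }\mathcal R,\qquad
\frac{d}{ds}(h-u)<0\ \text{ where }h=u>0 .
\]
Thus $\mathcal R$ is forward invariant, and all its trajectories converge to $0$.

Apply Lemma~\ref{lem:transport} with $r=\ell\delta_2\in(\delta_1,\delta_2]$.
A set of volume at least $c\ell\delta_2^2\Gamma$ is carried to points with $c\ell\le u\le\ell/2$ and $|v_i|\le\ell^2$.
At these points $h\le C\ell^2\le u$ for small $c_0$, so they lie in $\mathcal R$.\qed
\end{proof}

We turn to random functions. Write $j_xa=(\partial^\nu a(x))_{1\le|\nu|\le4}\in\bbR^D$, where $\nu$ is a multi-index.
Call $a$ \emph{regular} if there is a finite random variable $L\ge\max\{1,\|a\|\}$ such that
\begin{equation}\label{eq:reg}
\bbE\big[L^p\one\{j_xa\in B\}\big]\le C_p|B|
\end{equation}
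for all $p\ge0$, all $x\in\calX$, and all Borel sets $B$, where $|B|$ is Lebesgue measure.
Composing $a$ with a smooth function of positive derivative changes only the speed along trajectories, so it does not change $\beta_g$.

\begin{lemma}\label{lem:regular}
In a standard model, each of $\Phi^{-1}(a_{\rm PI})$, $\log a_{\rm EI}$, $a_{\rm UCB}$, and $a_{\rm TS}$ is regular.
One can choose $L$ so that the loss for the original function is at most $L$ times the loss for the transformed one.
\end{lemma}

\begin{proof}
Let $\Lambda=\sum_{|\nu|\le4}c_\nu\partial_x^\nu$ with $\sum c_\nu^2=1$.
The function $\Lambda k(x,\cdot)$ is continuous, and it is analytic on the connected set $\bbR^d\setminus\{x\}$.
If it vanished on $\calX$ it would vanish everywhere, which is impossible because $k$ has a positive spectral density.
By compactness,
\begin{equation}\label{eq:indep}
\sup_{x'\in\calX}|\Lambda k(x,x')|\ge c\qquad\text{for all such $\Lambda$ and all $x\in\calX$.}
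\end{equation}

Consider case (i), with $\tau$ constant or $\tau=y_i$ for a fixed $i$.
We claim that $\by\mapsto(m(x),j_xm)$ is onto.
Otherwise some $\Lambda m(x)$ does not depend on $\by$.
Suppose $\tau=y_i$, and take for $\by$ the $j$th column of $\tilde K$.
This shows that $\Lambda k(x,\cdot)-c_0k(x_i,\cdot)$ equals $c_0\sigma_\epsilon^2\one_{j=i}$ at $x_j$, where $c_0$ is the constant term of $\Lambda$.
This function is $C$-Lipschitz and vanishes on a $Ch_0$-dense set, so it is $O(h_0)$ on $\calX$.
Then $c_0=O(h_0/\sigma_\epsilon^2)$, which contradicts \eqref{eq:indep} for small $h_0$.
For constant $\tau$, omit the terms with $c_0$.

Thus $(m(x),j_xm)$ is a nondegenerate Gaussian vector, uniformly in $x$ by compactness.
Its density, multiplied by the conditional expectation of any power of $1+|\by|$, is at most $Ce^{-cm(x)^2}$.

The transformed function is $\psi(m,\sigma)$, where $\psi$ is $m/\sigma$, $\log\sigma+\log\varphi(m/\sigma)$, or $m+\alpha\sigma$.
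Here $\sigma$ is deterministic and ranges in a compact subset of $(0,\infty)$.
All derivatives of $\psi$ grow at most polynomially in $m$, and $\partial_m\psi\ge c/(1+|m|)$.
For EI this follows from $\varphi'=\Phi$ and the standard estimates $\Phi(z)\asymp\phi(z)/(1+|z|)$ and $\varphi(z)\asymp\phi(z)/(1+z^2)$ for $z\le0$.
We may therefore take $L=C(1+|\by|)^C$.
Given $m(x)$, the map $j_xm\mapsto j_x\psi(m,\sigma)$ is a triangular bijection with Jacobian $(\partial_m\psi)^D$.
The left side of \eqref{eq:reg} is thus at most
\[
C|B|\int_\bbR e^{-cm^2}(1+|m|)^D\,dm\le C|B| .
\]
For $\tau=\min_iy_i$, sum this bound over $i$.
The statement about losses holds because $\Phi'\le1$ and $a_{\rm EI}\le L$.

In case (ii), $a$ has the law of the prior. Take $L=1+\|a\|$, which has all moments.
The vector $j_xa$ is nondegenerate Gaussian, and its law does not depend on $x$.
Regressing $a$ on it gives $\bbE[L^p\mid j_xa]\le C_p(1+|j_xa|)^p$, and \eqref{eq:reg} follows.\qed
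\end{proof}

For regular $a$, round $L$ up to a power of two and put $J_x=j_xa/L$. This vector lies in a fixed compact set $\mathcal J$.
Applying \eqref{eq:reg} with exponent $p+D+1$ on each event $\{L=2^j\}$ and summing shows that \eqref{eq:reg} also holds with $J_x$ in place of $j_xa$.
Let $S$ be a relatively open face of $\calX$, possibly its interior.
Write $g_S$ and $H_S$ for the entries of $J$ that form the gradient and the Hessian along $S$.

\begin{lemma}\label{lem:kr}
Let $a$ be regular. Almost surely $\det H_S\ne0$ at every point of $S$ where $g_S=0$. For every Borel function $\Psi\ge0$,
\[
\bbE\Big[L^p\sum_{x\in S:\,g_S=0}\Psi(x,J_x)\Big]\le C_p\int_S\int_{\mathcal J\cap\{g_S=0\}}\Psi(x,J)\,|\det H_S|\,dJ\,dx .
\]
\end{lemma}

\begin{proof}
For a vertex, where the empty determinant is $1$, this is \eqref{eq:reg}. Let $n=\dim S\ge1$.
If there is a degenerate critical point, then one of the $O(\epsilon^{-n})$ points of an $\epsilon$-net has $|g_S|\le C\epsilon$ and $|\det H_S|\le C\epsilon$.
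By \eqref{eq:reg} each does so with probability $o(\epsilon^n)$, uniformly. This proves the first claim.

Near a nondegenerate critical point, $x\mapsto g_S$ is a diffeomorphism. So for continuous $\Psi$ the sum is at most
\[
\liminf_{\epsilon\to0}\frac1{|B_\epsilon|}\int_S\one\{|g_S|<\epsilon\}\,|\det H_S|\,\Psi(x,J_x)\,dx,
\]
where $B_\epsilon$ is the ball of radius $\epsilon$ in $\bbR^n$.
Fatou's lemma and \eqref{eq:reg} give the bound.
An inequality between finite measures extends from continuous to Borel functions.\qed
\end{proof}

On $\calI$, choose a global optimizer at distance at least $b$ from the boundary, and form $\delta_i$ and $\varrho$ there.
By Lemma~\ref{lem:kr}, $\delta_1>0$ almost surely.
For $\bar\varrho,\bar\delta_2,\dots,\bar\delta_d\in2^{\mathbb Z}$, the corresponding \emph{cell} is the part of $\calI$ on which $\varrho\in(\bar\varrho/2,\bar\varrho]$ and $\delta_l\in(\bar\delta_l/2,\bar\delta_l]$ for all $l\ge2$.
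Only $\bar\varrho\le C$ and $\bar\delta_l\le1$ occur. Put $\bar\Gamma=\prod_{l\ge3}\bar\delta_l$.

\begin{lemma}\label{lem:cell}
For regular $a$, every cell satisfies $\bbE[L^p\one_{\rm cell}]\le C_p\,\bar\varrho^{\,9}\,\bar\delta_2^{14}\,\bar\Gamma^{14}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:kr} to the interior of $\calX$.
Parametrize the normalized Hessian by an eigenbasis and by $\lambda_i=\delta_i^2$.
The Jacobian is a constant times $\prod_{i<l}(\lambda_l-\lambda_i)$, and its product with the determinant is at most $C\lambda_1\prod_{l\ge2}\lambda_l^l$.
On the cell, $\lambda_1\le\bar\varrho^3\bar\delta_2^2$ and $\lambda_l\le\bar\delta_l^2$. The eigenvalues therefore contribute at most
\[
C\bar\varrho^{\,6}\bar\delta_2^4\prod_{l\ge2}\bar\delta_l^{2l+2}.
\]
Lebesgue measure on symmetric tensors is invariant under rotations, so we may integrate the higher derivatives in the eigenbasis.
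Given the other entries, $F_{1111}$ lies in an interval of length $2\bar\varrho$.
Next, $|F_{111}|\le\bar\varrho^2\bar\delta_2$.
Finally, for each $l\ge2$, Lemma~\ref{lem:cubic} bounds the $l(l+1)/2$ entries $F_{ijl}$ with $i\le j\le l$ by $C\bar\delta_l$.

The total exponent of $\bar\varrho$ is $6+1+2=9$, and that of $\bar\delta_2$ is $4+6+1+3=14$.
For $l\ge3$, the exponent of $\bar\delta_l$ is $2l+2+l(l+1)/2\ge14$.\qed
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:worst} and~\ref{thm:avg}}

\begin{proof}[of Theorem~\ref{thm:worst}]
Apply Lemma~\ref{lem:transport} with $r=\max\{\delta_1,(\epsilon/L)^{1/4}\}$. This gives \eqref{eq:basin}, the case $r=0$ being trivial.
Since $\Delta_N\le\sqrt d\,L$ and $\beta$ is nondecreasing, \eqref{eq:basic} gives
\begin{equation}\label{eq:loss}
\bbE[\Delta_N\mid a]\le CL\int_0^1r^3e^{-N\beta(Lr^4)}\,dr .
\end{equation}
Inserting $\beta(Lr^4)\ge cr^d$ completes the proof.\qed
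\end{proof}

\begin{proof}[of Theorem~\ref{thm:avg}]
By Lemma~\ref{lem:regular}, it suffices to bound $\bbP(\Delta_N>0,\calI)$ and $\bbE[L\Delta_N\one_\calI]$ for regular $a$.
We use the elementary bound $\sum_{\delta\in2^{\mathbb Z}}\delta^{2j}e^{-A\delta^2}\le C_jA^{-j}$ for $A,j>0$.
By \eqref{eq:basic} and Lemmas~\ref{lem:valley} and~\ref{lem:cell}, summing first over $\bar\delta_2$,
\[
\bbP(\Delta_N>0,\calI)\le C\sum_{\rm cells}\bar\varrho^{\,9}\bar\delta_2^{14}\bar\Gamma^{14}e^{-cN\bar\varrho\bar\Gamma\bar\delta_2^2}
\le CN^{-7}\sum_{\bar\varrho,\bar\delta_3,\dots,\bar\delta_d}\bar\varrho^{\,2}\bar\Gamma^{7}.
\]
The last sum is a product of convergent geometric series.

Lemma~\ref{lem:valley} and \eqref{eq:basin} together give $\beta(Lr^4)\ge c\Gamma(\varrho\delta_2^2+r\delta_2)$.
By \eqref{eq:loss},
\[
\bbE[\Delta_N\mid a]\le CL(N\Gamma\delta_2)^{-4}e^{-cN\varrho\Gamma\delta_2^2}.
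\]
Lemma~\ref{lem:cell} with $p=2$ now gives
\[
\bbE[L\Delta_N\one_\calI]\le CN^{-4}\sum_{\rm cells}\bar\varrho^{\,9}\bar\delta_2^{10}\bar\Gamma^{10}e^{-cN\bar\varrho\bar\Gamma\bar\delta_2^2}
\le CN^{-9}\sum_{\bar\varrho,\bar\delta_3,\dots,\bar\delta_d}\bar\varrho^{\,4}\bar\Gamma^{5},
\]
and this sum also converges.\qed
\end{proof}

\subsection{On Theorem~\ref{thm:sharp}}

We need a quartic polynomial whose lowest values attract very little volume.
For $n\ge2$ and $u=(u_1,u')\in\bbR\times\bbR^{n-1}$, let
\[
q(u)=u_1^2-\frac{|u'|^2}{n-1}-1,\qquad h(s)=3s^4-20s^3+36s^2,\qquad P=q^2+\eta h(u_1),
\]
where $\eta>0$. The function $q$ is harmonic.
We have $h\ge0$, $h'(s)=12s(s-2)(s-3)$, $h(1)=19$, and $h(3)=27$.
Thus $P(e_1)=19\eta$, where $e_1=(1,0,\dots,0)$.
The polynomial $P$ is positive, and its leading part $P_4=(q+1)^2+3\eta u_1^4$ is positive away from $0$. Hence $P\ge c_\eta(1+|u|)^4$.

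\begin{lemma}\label{lem:trap}
For every $\zeta\in(0,1)$ and all sufficiently small $\eta$, there are $\kappa,C>0$ with the following property.
Let $R\ge1$, and let $V=-\nabla P+E$ be a $C^1$ vector field on an open set $\Omega\subset\{|u|\le R\}$, where
\[
|E|\le\kappa(1+|u|)^3,\qquad |DE|\le\kappa(1+|u|)^2 .
\]
Then the points whose trajectories reach $\{P<25\eta\}$ without leaving $\Omega$ have volume at most $CR^\zeta$.
\end{lemma}

\begin{proof}
We first find a trap. Let $\mathcal D=\{|q|\le c_0u_1^2\}$ and $I(u)=u_1|u'|^{n-1}$.
Let $I_0$ be the value of $I$ where $q=0$ and $u_1=2.5$.
On $\mathcal D$, the quantity $|u'|^2/(n-1)$ lies between $(1\pm c_0)u_1^2-1$.
We can therefore fix $c_0<1/5$, depending only on $n$, so that on $\mathcal D$:
\begin{itemize}
\item $|u_1|\ge0.9$ and $|u|\le C|u_1|$;
\item $I\ge I_0$ implies $u_1\ge2.4$, and $I\le I_0$ implies $u_1\le2.6$.
\end{itemize}
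Put $\mathcal T=\mathcal D\cap(\{I\ge I_0\}\cup\{u_1<0\})$. On $\partial\mathcal D$, the derivative along $V$ satisfies
\[
\frac d{ds}\big(|q|-c_0u_1^2\big)\le-8c_0(1-c_0)u_1^4+C(\eta+\kappa)u_1^4<0
\]
for small $\eta$ and $\kappa$. On $\mathcal D\cap\{I=I_0\}$, the identity $\nabla I\cdot\nabla q=0$ gives
\[
\dot I=-\eta h'(u_1)I_0/u_1+O(\kappa)>0
\]
if $\kappa/\eta$ is small. Hence $\mathcal T$ is forward invariant.
On $\mathcal T$ we have $P\ge\eta h(u_1)\ge27\eta$, so the trajectories in the statement avoid $\mathcal T$ until they reach $\{P<25\eta\}$.

The sets $\mathcal D\setminus\mathcal T$ and $\{P<25\eta\}$ lie in a ball $\{|u|<M\}$ with $M\ge1$ independent of $R$.
Each trajectory in the statement that starts in $\{|u|>M\}$ therefore reaches the sphere $|u|=M$ without meeting $\mathcal D$.
Outside $\mathcal D$ and the ball, $|q|\asymp|\nabla q|^2\asymp|u|^2$, with constants depending only on $n$.
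Put $W=|q|^{-1-\zeta/2}$. Since $q$ is harmonic, $\dv(-W\nabla(q^2))=\zeta W|\nabla q|^2$. In this region it follows that
\begin{equation}\label{eq:div}
\dv(WV)\ge\big(c\zeta-C(\eta+\kappa)\big)W|u|^2\ge c\zeta R^{-\zeta}
\end{equation}
for small $\eta$ and $\kappa$.

Parametrize the starting points by the first point $\omega\notin\mathcal D$ reached on the sphere and by the time $s$ needed to reach it.
The Jacobian $J(\omega,s)$ of this parametrization satisfies $J(\omega,0)\le|V(\omega)|$.
Liouville's formula gives $\partial_s(WJ)=-\dv(WV)J$.
Integrate over the times for which the backward trajectory from $\omega$ stays in the region. By \eqref{eq:div},
\[
c\zeta R^{-\zeta}\int J\,ds\le W(\omega)|V(\omega)|\le C .
\]
Integrating over $\omega$ and adding the volume of the ball proves the lemma.\qed
\end{proof}

The next lemma realizes prescribed polynomials in flexible models.
We use it for at most three polynomials, with accuracies depending only on $d$, so a single choice of $h_0$ and of the noise threshold suffices.

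\begin{lemma}\label{lem:flex}
Fix a polynomial $F_*$, a point $x_*\in\calX$, and $\kappa_*>0$. Consider a flexible model, and for TS condition on an auxiliary random function.
There are a smooth function $\chi$ with $\chi'>0$ and a nondegenerate Gaussian vector $\theta$ such that $-\chi(a(x))=F(x;\theta)$ with $F$ smooth. Moreover, for some $\theta_0$:
\begin{enumerate}
\item[(i)] the derivatives of orders $1$ to $7$ of $F(\cdot;\theta_0)-F_*$ are at most $\kappa_*$ in norm on $\calX$, and those of orders $1$ to $6$ vanish at $x_*$;
\item[(ii)] the map $\theta\mapsto(D^jF(x_*;\theta))_{j=1}^6$ has a surjective derivative at $\theta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The span of $\{k(\cdot,x'):x'\in\calX\}$ is dense in $C^7(\calX)$.
Indeed, differentiating in $x'$ shows that its closure contains every polynomial times a fixed Gaussian.
So for small $h_0$, the linear family $F^0(\cdot;\theta)=\sum_j\theta_jk(\cdot,x_j)$ approximates $F_*$ and all monomials of degree at most $6$ as closely as we wish.
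The approximate monomials give (ii), and a small correction by them gives (i), for $F^0$ and with $\kappa_*/2$.
By the implicit function theorem, (i) and (ii) persist under sufficiently small smooth perturbations of the family. It remains to obtain $F$ as such a perturbation.

For GP-UCB take $\chi(a)=a/M$ and $\theta=\tilde K^{-1}\by/M$. Then $F=F^0-\alpha\sigma/M$, and we let $M$ be large.

For TS take distinct auxiliary points $x_j$ that are dense enough, and regress $\tilde f$ on its values there.
The smooth residual $\xi$ is independent of the regression coefficients.
Given $\xi$, the same scaling gives $F=F^0+\xi/M$.

For PI and EI, write $a=\Psi(m,\sigma)$ and $\sigma_0^2=k(x,x)$. Take $\chi=\Psi(\cdot,\sigma_0)^{-1}$ and $\theta=\tilde K^{-1}\by$.
As $\sigma_\epsilon\to\infty$ we have $\sigma\to\sigma_0$ with all derivatives.
Hence $F\to F^0-\tau$ with all derivatives, locally uniformly in $\theta$.\qed
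\end{proof}

We also use the center manifold reduction theorem with parameters~\cite[Chapter~5]{SSTC}; see also~\cite{Fenichel}.
Let $X(x,\theta)$ be a smooth vector field in $x=(z,v)$, with $X(0,\theta_1)=0$ and $D_xX(0,\theta_1)=\diag(0,-2I)$.
The theorem provides maps $\gamma(z,\theta)$ and $\Pi(x,\theta)$ near $(0,\theta_1)$, of any prescribed finite smoothness, with the following properties.
\begin{itemize}
\item The graph $v=\gamma(z,\theta)$ is locally invariant, $\gamma(0,\theta_1)=0$, and $D_z\gamma(0,\theta_1)=0$.
\item We have $\Pi(z,\gamma(z,\theta),\theta)=z$, and $\Pi$ maps trajectories of $X$ to trajectories of the reduced field, which is the $z$-component of $X$ on the graph.
\item Every trajectory that stays in the neighborhood approaches the graph.
\end{itemize}

\begin{proof}[of Theorem~\ref{thm:sharp}]
Only the lower bounds remain. Translate the center of $\calX$ to $0$.
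Let $n\in\{2,d\}$ and write $x=(z,v)\in\bbR^n\times\bbR^{d-n}$. If $n=d$, then $v$ is absent and $\Pi$ is the identity.

\emph{Step 1: a degenerate landscape.}
Apply Lemma~\ref{lem:flex} with $x_*=0$, a small $\kappa_*$, and
\[
F_*=(q(z)+1)^2+|v|^2+A|x|^6,
\]
where $A\ge1$ is so large that $-\nabla F_*$ points strictly inward on $\partial\calX$.
Fix $\zeta\in(0,1)$, and then a small $\eta$ and the corresponding $\kappa$ of Lemma~\ref{lem:trap}. Constants may now depend on these choices.
By (ii), there is $\theta_1$ near $\theta_0$ at which $F$ has the same derivatives of orders $1$ to $6$ at $0$ as $F_*+3\eta z_1^4$.
By (i) and Taylor's formula, $x\cdot\nabla F(x;\theta_1)\ge|x|^6$ on $\calX$, and $-\nabla F$ still points strictly inward on the boundary.

\emph{Step 2: reduction.}
Apply the reduction theorem to $-\nabla F$, and put $G(z,\theta)=F(z,\gamma(z,\theta);\theta)$.
Invariance means that $\nabla_vF=D\gamma\,\nabla_zF$ on the graph. The reduced field is therefore
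\[
-(I+D\gamma^\top D\gamma)^{-1}\nabla G .
\]
At $\theta_1$ we have $\nabla_zF=O(|z|^3)$ on the graph, and so $\nabla_vF=O(|z|^4)$.
Since also $\nabla_vF=2\gamma+O(|z|^5)$, we get $\gamma=O(|z|^4)$. Consequently, at $\theta_1$,
\begin{equation}\label{eq:G}
G(z)=G(0)+P_4(z)+O(|z|^5),\qquad \partial_\theta G(z)=\partial_\theta F(z,0)+O(|z|^4).
\end{equation}

Let $\kappa'>0$ be small.
Choose an open ball $Z\subset\bbR^n$ about $0$ of radius at most $1/2$, and a bounded neighborhood $\Theta$ of $\theta_1$, on which $|D^4G-D^4P|\le\kappa'$ and $|D\gamma|\le\kappa'$.
Next choose a small ball $U\subset\bbR^d$ about $0$, at distance at least $b$ from $\partial\calX$, and shrink $\Theta$ so that for all $\theta\in\Theta$:
\begin{itemize}
\item $\Pi(U,\theta)\subset Z$, and $x\mapsto(\Pi(x,\theta),v)$ is injective on $U$ with Jacobian at least $1/2$;
\item projection onto $\calX$ is never active, and every trajectory enters $U$ by a fixed time $s_0$ and stays there.
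\end{itemize}
The second property follows from Step 1. It implies $\calI$.

\emph{Step 3: small basins.}
For small $\delta>0$, call $(\theta,p)\in\Theta\times\frac12Z$ \emph{admissible} if
\begin{equation}\label{eq:adm}
|D^jG(p,\theta)-\delta^{4-j}D^jP(0)|\le\kappa'\delta^{4-j}\qquad(j=1,2,3).
\end{equation}
For such a pair put $\tilde G(u)=P(0)+\delta^{-4}(G(p+\delta u)-G(p))$ on $\Omega=(Z-p)/\delta$. By Taylor's formula,
\begin{equation}\label{eq:close}
|D^j(\tilde G-P)|\le C\kappa'(1+|u|)^{4-j}\qquad(j=0,1,2).
\end{equation}
The matrix $(I+D\gamma^\top D\gamma)^{-1}$ differs from $I$ by at most $C\kappa'$. Its $u$-derivative is at most $C\kappa'\delta\le C\kappa'/(1+|u|)$.
So for small $\kappa'$, the rescaled reduced field satisfies the hypotheses of Lemma~\ref{lem:trap} with $R=1/\delta$.
By \eqref{eq:close} we may also assume that $\tilde G\ge0.9P$ and $\tilde G(e_1)\le20\eta$.

Suppose a trajectory in $U$ has limiting value at most $\min F+\eta\delta^4$.
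Since $\min F\le G(p+\delta e_1)$, along its rescaled image under $\Pi$ the function $\tilde G$ tends to at most $21\eta$.
This image therefore reaches $\{P<25\eta\}$.
By Lemma~\ref{lem:trap}, the starting points of these trajectories in $U$ have volume at most $C\delta^{n-\zeta}$.
Flowing backward for time $s_0$ changes volume by a bounded factor.
Differences of values of $F$ and of $a$ are comparable for $\theta\in\Theta$. Hence
\begin{equation}\label{eq:small}
\beta(c\delta^4)\le C\delta^{n-\zeta}\qquad\text{whenever $(\theta,p)$ is admissible for some $p$.}
\end{equation}

\emph{Step 4: probability.}
By \eqref{eq:G} and (ii), the map $(\theta,p)\mapsto(D^jG(p,\theta))_{j=1}^3$ vanishes at $(\theta_1,0)$, and its $\theta$-derivative there is onto.
So admissible pairs exist for all small $\delta$.
For $n=2$ and each $p$ in a fixed small disc, the set of $\theta$ satisfying \eqref{eq:adm} has measure at least $c(\delta^3)^2(\delta^2)^3\delta^4=c\delta^{16}$.

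If $(\theta,p)$ and $(\theta,p')$ are both admissible, then $u=(p'-p)/\delta$ satisfies $|\nabla\tilde G(u)|\le C$.
On the other hand, \eqref{eq:close} gives $|\nabla\tilde G(u)|\ge c|u|^3-C$. Thus $|p-p'|\le C\delta$.
By Fubini's theorem, the set of $\theta$ in \eqref{eq:small} has measure at least $c\delta^{14}$, and so it has probability at least $c\delta^{14}$.

Choose $\delta$ so that $C\delta^{n-\zeta}=1/(2N)$. Under \eqref{eq:small} we then have $\bbP(\Delta_N>c\delta^4\mid a)\ge1/2$.
The case $n=2$ gives, for large $N$,
\[
\bbP(\Delta_N>0,\calI)\ge cN^{-14/(2-\zeta)},\qquad \bbE[\Delta_N\one_\calI]\ge cN^{-18/(2-\zeta)}.
\]
For TS these bounds hold given $\xi$, and Fatou's lemma removes the conditioning.
The case $n=d$ gives realizations with $\bbE[\Delta_N\mid a]\ge cN^{-4/(d-\zeta)}$, all with $\theta$ in a fixed bounded neighborhood of $\theta_0$.
Since $\zeta$ was arbitrary, the theorem follows.\qed
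\end{proof}

\subsection{On Theorem~\ref{thm:box}}

In Lemma~\ref{lem:transport}, the displacement of a slow coordinate is offset by moving the starting point.
At a corner, the required starting point may lie outside the box.

\begin{proof}[of Theorem~\ref{thm:box}]
(a) Return to $\calX=[0,1]^d$. Apply Lemma~\ref{lem:flex} at the corner $x_*=0$, with
\[
F_*=x_1^3/3+(1-x_1/2)\sum_{j\ge2}x_j .
\]
Put $\kappa=1/100$. For small $\kappa_*$ and $\theta$ near $\theta_0$, we have $1/4\le F_j\le2$ and $F_{1j}\le-1/4$ for $j\ge2$, and $|F_{111}-2|\le\kappa$, throughout $\calX$.
By (ii), with probability at least $c\delta^3$ these inequalities hold together with
\[
|F_1(0)-6\delta^2|\le\kappa\delta^2,\qquad |F_{11}(0)+5\delta|\le\kappa\delta .
\]
On this event,
\[
|F_1(\delta ue_1)-\delta^2(u-2)(u-3)|\le\kappa\delta^2(1+u)^2\qquad(0\le u\le1/\delta).
\]
Integration gives $F(\delta ue_1)-F(0)\ge\delta^3u\,(u^2/3-5u/2+6-\kappa(1+u)^2)$, which is positive for $u>0$.
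Since $F$ increases in the other coordinates, $0$ is the unique global optimizer.
Also $F_1<0$ on $\{x_1=2.5\delta\}$, so the set $\{x_1\ge2.5\delta\}$ is forward invariant.

Suppose $x_j(0)=w\ge15\sqrt\delta$ for some $j\ge2$. Then $x_j\ge w/2$ up to time $w/4$.
During this time, while $x_1\le2.5\delta$, we have $\dot x_1\ge w/8-7\delta^2\ge w/16$ for small $\delta$.
Since $w^2/64>2.5\delta$, the trajectory enters $\{x_1\ge2.5\delta\}$.
The basin of $0$ is therefore contained in $[0,2.5\delta]\times[0,15\sqrt\delta]^{d-1}$, and $\beta_g\le C\delta^{(d+1)/2}$.
Choosing $\delta$ to make this equal to $1/(2N)$ proves (a). For TS we again apply Fatou's lemma.

(b) The reparametrized function is periodic and has norm at most $C\|a\|$.
Center a period cell at one of its maximizers.
The trajectories of Lemma~\ref{lem:transport} stay inside this cell, so \eqref{eq:basin} holds and gives the worst-case bound.

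For the miss probability we may assume, by Lemma~\ref{lem:regular}, that $a$ is regular.
Let a global optimizer $x$ lie in the face $S$, and let $g_i=\partial_ia(x)/L$.
At the corresponding $\vartheta$, the Hessian divided by $L$ is block diagonal.
It has the entry $\pm2\pi^2g_i$ for each coordinate fixed on $S$.
Its remaining block is $H_S$, multiplied on both sides by the diagonal matrix with entries $2\pi\sqrt{x_j(1-x_j)}$.
By \eqref{eq:basin},
\[
\beta_g\ge cY^{1/2},\qquad Y=|\det H_S|\prod_{i\text{ fixed}}|g_i|\prod_{j\text{ free}}x_j(1-x_j).
\]
Apply Lemma~\ref{lem:kr} on each face with $\Psi=Y^{-p/2}$.
The integrals converge because $p/2<1$, so $\bbE\beta_g^{-p}<\infty$.
The inequality $(1-\beta_g)^N\le C_p(N\beta_g)^{-p}$ completes the proof.\qed
\end{proof}

\section{Conclusion}

We have replaced the unknown basin probability in the analysis of multi-started local optimizers by sharp rates.
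For an interior global optimizer, the miss probability decays with exponent $7$ and the average loss with exponent $9$ in every dimension $d\ge2$, while the worst-case loss decays with exponent $4/d$.
On the boundary, the way the box constraint is enforced affects whether the exponent is free of the dimension.

The results have limits.
They concern gradient ascent in continuous time, and do not cover quasi-Newton methods.
The constants depend on the dimension and, for PI, EI, and GP-UCB, on the design.
For these three functions the average-case bounds do not cover adaptive designs with unperturbed responses.
The lower bounds are proved for flexible models only, and those of Theorem~\ref{thm:sharp} leave a factor $N^{o(1)}$.
We do not know the exact exponents on the boundary.

\end{document}
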